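# Causal linear smoothing for normal deconvolution and the backward heat equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We call a linear density estimator causal if its expectation never has more modes on the real line than the underlying continuous density. In deconvolution with normal errors, a causal kernel estimator removes none of the blur. We construct a causal linear estimator which is not translation invariant and which, for Hölder smoothness $0<\beta\leqslant 2$, converges on compact intervals at the rate $(\log n)^{-3\beta/8}(\log\log n)^{5\beta/4}$. Conversely, every causal linear estimator misses the minimax rate $(\log n)^{-\beta/2}$ by at least a factor of order $(\log\log n)^{\beta}$. The best exponent remains open. The main tool is a totally positive polynomial kernel of degree $M$ whose width is $M^{-3/4}$ up to logarithms, compared with $M^{-1/2}$ for the Bernstein kernel. We also apply it to the backward heat equation.

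## 1. Introduction

In a statistical inverse problem, one can usually make precise statements only about a smoothed version of the unknown function $f$. Passing to $f$ itself requires control of the bias, which is especially hard in severely ill-posed problems. For lower bounds on the number of modes this step can be avoided, provided that the smoothing never creates modes.

For direct observations the normal kernel has this property. It underlies Silverman's test [20] and the scale space approach of [6], where it is known as causality, and it essentially characterizes the normal kernel [1]. Bissantz and Holzmann [4, section 3.4] carry these ideas over to deconvolution; see also [2]. They have to exclude normal errors, for which the estimator with normal kernel does not exist at small bandwidths. Later work provides multiscale inference on shape for ordinary smooth errors [17], and confidence bands for supersmooth errors [12, 15]. To cover $f$, such bands require a bound on the bias.

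In this paper we ask how far the exception in [4] can be removed. With $n$ observations and normal errors, frequencies up to $M\asymp(\log n)^{1/2}$ can be used. One is thus led to ask how narrow a variation diminishing kernel of degree $M$ can be. The classical examples, the Bernstein polynomials [14] and the de la Vallée Poussin means [16], have width $M^{-1/2}$, which here means $(\log n)^{-1/4}$. The Bernstein construction is optimal among operators that reproduce linear functions and preserve convexity of all orders [3], and among totally positive bases of the full polynomial space [5].

We show that the width $M^{-3/4}(\log M)^{5/4}$ can nevertheless be attained, by working in a subspace of much smaller dimension. We know of no published variation diminishing polynomial operator that improves on the exponent $1/2$. For normal errors we obtain a causal estimator with bandwidth $(\log n)^{-3/8}(\log\log n)^{5/4}$ on compact intervals. We also prove that no causal linear estimator attains the minimax rate of [8] over Hölder classes of order at most two. The two bounds do not match.

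Section 2 collects facts on total positivity and explains why kernel estimators fail. Section 3 contains the construction of the polynomial kernel. In section 4 we derive the upper and lower bounds for deconvolution, together with a lower confidence bound for the number of modes. Section 5 treats the regression model for the backward heat equation from [4], and section 6 lists what remains open.

## 2. Modes and total positivity

In this section we define causality and recall the classical results we need. We write $\Phi_g(\omega)=\int e^{\mathrm i\omega y}g(y)\,dy$, and $\varphi_v$ for the $N(0,v)$ density. The letters $c,C$ denote positive constants which may change from line to line.

### 2.1. Causal estimators

For a function $f$ on an interval, the number of modes $\mathcal N(f)$ is the supremum of all $k$ for which there are points $x_1<\dots<x_{2k-1}$ with
$$f(x_1)>f(x_2)<f(x_3)>\dots<f(x_{2k-1}).$$
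Thus $\mathcal N(f)=1$ means that $f$ is unimodal. Let $V(g)$ be the supremum of all $k$ for which $g$ takes the signs $-,+,\dots,-,+$ at $2k$ increasing points. Then $g$ has $V(g)+V(-g)$ sign changes, and $\mathcal N(f)=1+V(f')$ for continuously differentiable $f$. Both $\mathcal N$ and $V$ are lower semicontinuous under pointwise convergence.

We observe $Y_i=X_i+\epsilon_i$, $i=1,\dots,n$, where all $X_i$ and $\epsilon_i$ are independent. The $X_i$ have density $f$, and the $\epsilon_i$ have the known density $\psi=\varphi_{\sigma^2}$. A *linear estimator* has the form $\hat f_n(x)=n^{-1}\sum_iL(x,Y_i)$, where $L$ may depend on $n$ and each $L(x,\cdot)$ is bounded and measurable. Its expectation is
$$(Af)(x)=\int A(x,y)f(y)\,dy,\qquad A(x,y)=\int L(x,v)\psi(v-y)\,dv. \tag{1}$$
We call the estimator *causal* if $\mathcal N(Af)\leqslant\mathcal N(f)$ on $\mathbb R$ for every continuous density $f$. In the language of [4], this is causality of the theoretical scale space surface between $f$ itself and the scale of the estimator.

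### 2.2. Totally positive kernels

A kernel or matrix $P$ is *totally positive* if $\det[P(s_i,t_k)]_{i,k=1}^q\geqslant0$ for all $q$, all $s_1<\dots<s_q$ and all $t_1<\dots<t_q$. Examples are the normal kernel $\varphi_v(s-t)$, the kernel $t^j$ for $t\geqslant 0$ and $j=0,1,\dots$, and the Bernstein kernel $\binom Ni t^i(1-t)^{N-i}$ for $t\in[0,1]$. We use two facts from [11, chapters 1 and 5].

*Composition formula.* A minor of order $q$ of $\int P_1(s,z)P_2(z,t)\,d\mu(z)$ is the integral, over $z_1<\dots<z_q$, of the product of the corresponding minors of $P_1$ and $P_2$. Hence total positivity is preserved by composition with respect to a positive measure, and by integrating either variable over ordered, non-overlapping intervals.

*Variation diminishing property.* If $P$ is a totally positive matrix and $b$ is a vector, then $Pb$ has at most as many sign changes as $b$. If the numbers agree and $Pb\ne0$, the first non-zero entries have the same sign. Equivalently, every alternating sign pattern which occurs as a subsequence of $Pb$ also occurs in $b$. This extends to integrals by taking limits of Riemann–Stieltjes sums.

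### 2.3. Kernel estimators

Let $\mathcal K$ be integrable with $\int\mathcal K=1$, the bandwidth being absorbed into $\mathcal K$. The deconvolution kernel estimator is defined if $\Phi_{\mathcal K}/\Phi_\psi$ is integrable, and its expectation is $\mathcal K*f$.

Schoenberg [18, 19] proved that if convolution with such a $\mathcal K$ never increases the number of sign changes of a bounded function, then
$$|\Phi_{\mathcal K}(\omega)|=e^{-a\omega^2/2}\prod_j(1+d_j^2\omega^2)^{-1/2},\qquad a\geqslant0,\quad d_j\in\mathbb R,\quad\sum_jd_j^2<\infty. \tag{2}$$
This has the following consequence.

**Proposition 1.** *For normal errors, every causal kernel estimator satisfies $|\Phi_{\mathcal K}|\leqslant\Phi_\psi$. In particular, $\|\mathcal K*f-f\|_2\geqslant\|\psi*f-f\|_2$ for every square-integrable density $f$.*

*Proof.* Let $g\neq0$ be continuous with compact support, and let $\chi$ be a continuous density with compact support. For large $r$, define a compactly supported function $f_r\geqslant0$ by
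$$f_r'=\|g\|_1\,\chi(\cdot+r)+g-\Big(\|g\|_1+\int g\Big)\chi(\cdot-r).$$
Then $V(f_r')=V(g)$, so causality gives $V(\mathcal K*f_r')\leqslant V(g)$. Letting $r\to\infty$ we get $V(\mathcal K*g)\leqslant V(g)$. The same holds for $-g$, so $\mathcal K*g$ has no more sign changes than $g$.

By approximation this extends to bounded $g$, and (2) applies. The product in (2) is $e^{-o(\omega^2)}$ as $|\omega|\to\infty$. Integrability of $\Phi_{\mathcal K}/\Phi_\psi$ therefore forces $a\geqslant\sigma^2$. The last assertion follows from Plancherel's identity. ∎

## 3. A narrow totally positive polynomial kernel

The following theorem is the basis of our estimators. All constants in this section are absolute.

**Theorem 1.** *For every sufficiently large $M$ there is a smooth, totally positive kernel $P(s,t)$ on $[0,1]^2$ which is a polynomial of degree at most $M$ in $t$ and satisfies*
$$|P(s,t)-\kappa(s-t)|+|\partial_tP(s,t)+\kappa'(s-t)|\leqslant M^{-2}. \tag{3}$$
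*Here $\kappa$ is the density of $h(\xi+\zeta)$, where $\xi$ is standard normal, $\zeta$ is an independent symmetric variable with $|\zeta|\leqslant1$, and*
$$h\asymp M^{-3/4}(\log M)^{5/4}.$$

For example, take a Lipschitz function $g$ on $[1/4,3/4]$ and extend it continuously by constants. Then $t\mapsto\int_0^1P(s,t)g(s)\,ds$ is a polynomial of degree at most $M$ with no more sign changes than $g$. It approximates $g$ on $[1/4,3/4]$ with error $O(h)$.

Ignoring logarithms, the plan of the proof is as follows. A normal kernel of unit width damps the frequency $\omega$ by $e^{-\omega^2/2}$. We construct a function of unit width whose integer translates are totally positive (such functions are studied in [9]), and which achieves the damping $e^{-c|\omega|^3}$ in the relevant range. Total positivity of $O(m)$ translates turns out to survive errors of size $e^{-Cm}$. Frequencies above $m^{1/3}$ can therefore be discarded, and on an interval of length $m$ this leaves polynomials of degree $m^{4/3}$.

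### 3.1. Heat flow with a periodic weight

Let $m$ be a large integer, and set
$$\ell=\lceil200\log m\rceil,\qquad w(y)=\Big(\frac{2+\cos2\pi y}{3}\Big)^{\ell},\qquad \mathcal Tg=w\cdot(\varphi_{1/\ell}*g).$$
Then $3^{-\ell}\leqslant w\leqslant1$, and $w(y)=\sum_{|j|\leqslant\ell}w_je^{2\pi\mathrm ijy}$ with $w_j\geqslant0$ and $\sum_j w_j=1$. Put $I_k=[k-1/4,k+1/4]$ and
$$Z=\int\mathcal T^m1_{I_0},\qquad \nu=Z^{-1}\mathcal T^m1_{I_0}.$$
Thus $\nu$ is an even density, and $3^{-m\ell}/2\leqslant Z\leqslant1$. We first show that the weight keeps the mass from spreading.

**Lemma 1.** *We have $\int_{|y|>1/4}\nu(y)\,dy\leqslant m^{-16}$.*

*Proof.* Let $H_0=1$ and $H_j=\varphi_{1/\ell}*(wH_{j-1})$. These functions are positive, even and periodic, with non-negative Fourier coefficients. Hence $H_j\leqslant H_j(0)$. By evenness, for $j\geqslant 1$,
$$H_j(x)=e^{-\ell x^2/2}\int\varphi_{1/\ell}(y)\cosh(\ell xy)\,w(y)H_{j-1}(y)\,dy\geqslant e^{-\ell x^2/2}H_j(0),$$
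and the resulting inequality is trivial for $j=0$. Since $w(y)\geqslant e^{-C\ell y^2}$, it follows that $H_j(0)\geqslant cH_{j-1}(0)$.

We now use a Doob transform. Consider the Markov chain with initial density proportional to $1_{I_0}H_m$ and successive transition densities
$$\varphi_{1/\ell}(y-x)\,w(y)\,\frac{H_{j-1}(y)}{H_j(x)},\qquad j=m,m-1,\dots,1.$$
The factors $H_j$ telescope, so the final state has density $\nu$. For $x\in I_0$, the bounds above show that each transition density is at most
$$C\sqrt\ell\,w(y)\exp\big(-\ell(y^2/2-|y|/4)\big).$$
For $1/4\leqslant|y|\leqslant3/4$ this is at most $C\sqrt\ell\,(2/3)^\ell e^{\ell/32}$. For $|y|\geqslant3/4$ it is at most $C\sqrt\ell\,e^{-\ell|y|/8}$. Each step therefore leaves $I_0$ with probability at most $Ce^{-\ell/11}\leqslant Cm^{-18}$. Summing over the $m$ steps proves the claim. ∎

Although the mass stays in place, the damping of high frequencies accumulates.

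**Lemma 2.** *If $1\leqslant r\leqslant m$ is an integer and $|\omega|\geqslant4\pi\ell r$, then $Z|\Phi_\nu(\omega)|\leqslant\exp(-2\pi^2\ell r^3)$.*

*Proof.* We have
$$\Phi_{\mathcal Tg}(\omega)=\sum_{|j|\leqslant\ell}w_j\,e^{-(\omega+2\pi j)^2/(2\ell)}\,\Phi_g(\omega+2\pi j).$$
Apply this to the last $r$ factors of $\mathcal T^m$. Every frequency that occurs has modulus at least $2\pi\ell r$, so each step contributes a factor of at most $e^{-2\pi^2\ell r^2}$. The Fourier transform of $\mathcal T^{m-r}1_{I_0}$ is bounded by one. ∎

### 3.2. Stability of total positivity

Let $S(y,x)$ be the kernel of the operator $g\mapsto\varphi_\ell*\mathcal T^mg$. It is totally positive, and $\int S(y,x)\,dy\leqslant1$. Put $N=m^{20}$, $J_i=[mi/N,m(i+1)/N]$ and
$$a_{ik}=\int_{J_i}\int_{I_k}S(y,x)\,dx\,dy,\qquad0\leqslant i\leqslant N,\quad-m\leqslant k\leqslant2m.$$

**Lemma 3.** *There is a constant $C_1\geqslant1$ such that every real matrix $(\tilde a_{ik})$ with $|\tilde a_{ik}-a_{ik}|\leqslant e^{-C_1m\ell}$ for all $i,k$ is totally positive.*

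*Proof. Step 1: a lower bound for determinants.* Let $q\leqslant8m$. Take two ordered families of $q$ non-overlapping intervals $J_i'$ and $I_k'$ in $[-3m,3m]$, each interval of length at least $m^{-21}$. We claim that
$$\det\Big[\int_{J_i'}\int_{I_k'}S(y,x)\,dx\,dy\Big]_{i,k=1}^q\geqslant e^{-Cqm\ell}. \tag{4}$$
The composition formula and $w\geqslant3^{-\ell}$ give, for increasing points,
$$\det[S(y_i,x_k)]\geqslant3^{-qm\ell}\det[\varphi_v(y_i-x_k)],\qquad v=\ell+m/\ell.$$
In the determinant on the right we may translate all points into $[0,6m]$. Expand $e^{xy/v}=\sum_jx^jy^j/(j!\,v^j)$ and apply the composition formula again. All terms are non-negative, and keeping only the first gives
$$\det[\varphi_v(y_i-x_k)]\geqslant(2\pi v)^{-q/2}e^{-36qm^2/v}\,\frac{\prod_{i<k}(x_k-x_i)(y_k-y_i)}{\prod_{j=0}^{q-1}j!\,v^j}.$$
Now integrate over the middle thirds of the intervals. Since $m/\ell\leqslant v\leqslant m$, the result is at least $e^{-36qm\ell}m^{-Cq^2}$. As $q\leqslant8m$, this proves (4).

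*Step 2: a bound for inverses.* Let $\mathbf a$ be a $p\times p$ submatrix of $(a_{ik})$, so that $p\leqslant3m+1$. By (4), all its minors are positive. Fix a position $(i,k)$ in $\mathbf a$, and let $\gamma\neq0$ be its cofactor.

For $y\in J_i$ and $x\in I_k$, modify $\mathbf a$ as follows. In row $i$, replace integration over $J_i$ by evaluation at $y$. In column $k$, replace integration over $I_k$ by evaluation at $x$. Let $\Delta(y,x)$ be the resulting determinant. The order of rows and columns is respected, so $\Delta\geqslant0$. Moreover, $\int_{J_i}\int_{I_k}\Delta=\det\mathbf a$.

The Schur complement formula gives
$$\Delta(y,x)=\gamma\,\big(S(y,x)-S_0(y,x)\big),$$
where $S_0$ is a sum of $p-1$ products of a function of $y$ and a function of $x$. Since $\Delta$ does not change sign,
$$\varepsilon:=\int_{J_i}\int_{I_k}|S-S_0|=\frac{\det\mathbf a}{|\gamma|}=\frac1{|(\mathbf a^{-1})_{ki}|}. \tag{5}$$

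Split each of $J_i$ and $I_k$ into $2p$ equal parts, and let $\mathbf b$ be the $2p\times2p$ matrix of integrals of $S$ over the resulting rectangles. The spectral norm of a matrix is at most the sum of the moduli of its entries. Hence $\|\mathbf b\|\leqslant1$, and by (5), $\mathbf b$ lies within distance $\varepsilon$ of a matrix of rank at most $p-1$. Its last $p+1$ singular values are thus at most $\varepsilon$. Together with (4), this gives
$$e^{-2Cpm\ell}\leqslant\det\mathbf b\leqslant\varepsilon^{p+1}.$$
So every entry of $\mathbf a^{-1}$ has modulus at most $e^{2Cm\ell}$.

*Step 3: perturbation.* Let $\tilde{\mathbf a}$ be the submatrix of $(\tilde a_{ik})$ corresponding to $\mathbf a$, and take $C_1=2C+1$. Then
$$\|\mathbf a^{-1}(\tilde{\mathbf a}-\mathbf a)\|\leqslant p^2e^{-m\ell}<1.$$
The segment from $\mathbf a$ to $\tilde{\mathbf a}$ consists of invertible matrices, and so $\det\tilde{\mathbf a}>0$. ∎

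### 3.3. Proof of theorem 1

*Polynomial approximation.* Let $\eta=\varphi_\ell*\nu$, so that
$$Z\eta(y)=\frac1{2\pi}\int e^{-\mathrm i\omega y}e^{-\ell\omega^2/2}Z\Phi_\nu(\omega)\,d\omega.$$
Set $r=\lceil(C_1m)^{1/3}\rceil$, $B=4\pi\ell r$ and $d=\lceil30mB\rceil$. By lemma 2, the frequencies $|\omega|>B$ contribute at most $e^{-19C_1m\ell}$.

For $|\omega|\leqslant B$ and $|y|\leqslant3m$, replace $e^{-\mathrm i\omega y}$ by its Taylor polynomial of degree $d$. The error is at most
$$\frac{(3mB)^{d+1}}{(d+1)!}\leqslant e^{-d}\leqslant e^{-19C_1m\ell}.$$
Take real parts and divide by $Z\geqslant3^{-m\ell}/2$. We obtain a real polynomial $\tilde\eta$ of degree at most $d$ with
$$|\tilde\eta(y)-\eta(y)|\leqslant e^{-C_1m\ell},\qquad|y|\leqslant3m. \tag{6}$$
Since $d\leqslant Cm^{4/3}\log m$, we can choose $m\asymp(M/\log M)^{3/4}$ such that $d\leqslant M$.

*Total positivity.* For $t\in[0,1]$ and $-m\leqslant k\leqslant2m$, put
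$$g_k(t)=\int_0^1\eta(mt+mz/N-k)\,dz,$$
and define the polynomial $\tilde g_k$ in the same way from $\tilde\eta$. The operator $\mathcal T$ commutes with integer shifts, so $a_{ik}=Z(m/N)g_k(i/N)$. By (6) and lemma 3, the matrix $(\tilde g_k(i/N))$ is totally positive.

Let $\mathcal B_Ng(t)=\sum_{i=0}^Ng(i/N)\binom Nit^i(1-t)^{N-i}$ be the Bernstein operator, and define
$$u_k=\mathcal B_N\tilde g_k,\qquad P(s,t)=m\sum_{k=-m}^{2m}\varphi_\ell(ms-k)\,u_k(t). \tag{7}$$
By the composition formula, $P$ is totally positive. The operator $\mathcal B_N$ does not raise the degree of a polynomial [14], so $P$ has degree at most $M$ in $t$.

*The estimate (3).* The Bernstein operator satisfies the standard bounds
$$\|\mathcal B_Ng-g\|_{C^1}\leqslant CN^{-1/2}\|g''\|_\infty,\qquad\|\mathcal B_Ng\|_{C^1}\leqslant3N\|g\|_\infty.$$
The first two derivatives of $\eta$ are bounded by one. Together with (6), this gives $u_k(t)=\eta(mt-k)+O(m^{-8})$ in $C^1[0,1]$. Let $\nu_0$ be $\nu$ conditioned on $I_0$. By lemma 1, we may replace $\eta$ by $\varphi_\ell*\nu_0$ within the same error.

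Finally, we use the identity
$$\varphi_\ell(a-k)\varphi_\ell(b-k)=\varphi_{2\ell}(a-b)\,\varphi_{\ell/2}\big(k-(a+b)/2\big).$$
Poisson summation gives $\sum_{k\in\mathbb Z}\varphi_{\ell/2}(k-x)=1+O(e^{-\pi^2\ell})$, also after one differentiation. The indices $k$ omitted from (7) contribute $O(e^{-cm^2/\ell})$. Hence
$$P(s,t)=\kappa(s-t)+O(m^{-7}),\qquad\kappa(x)=m\,(\varphi_{2\ell}*\nu_0)(mx),$$
and the same holds for the derivative in $t$. This proves (3), with $h=\sqrt{2\ell}/m\asymp M^{-3/4}(\log M)^{5/4}$. ∎

## 4. Deconvolution with normal errors

For $0<\beta\leqslant1$, let $\|f\|_{(\beta)}$ be the sum of $\|f\|_\infty$ and the Hölder constant of order $\beta$. For $1<\beta\leqslant2$, let $\|f\|_{(\beta)}=\|f\|_\infty+\|f'\|_{(\beta-1)}$. Let $\mathcal F$ be the set of densities on $\mathbb R$ with $\|f\|_{(\beta)}\leqslant R$.

We take $I=[-1,1]$ as the region of interest; other compact intervals reduce to this by an affine change of variable. Constants may now depend on $\beta$, $R$ and $\sigma$.

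### 4.1. The estimator and its rate of convergence

We transfer theorem 1 to the real line by means of
$$F(y)=\frac12+\frac1\pi\int_0^y\frac{v-\sin v}{v^3}\,dv.$$
This function is entire of exponential type one. It has a positive derivative on $\mathbb R$ and maps $\mathbb R$ onto $(1/4,3/4)$. Take $M=\lfloor(\log n/(2\sigma^2))^{1/2}\rfloor$, and put
$$U(s,t)=\int_0^sP(s',t)\,ds',\qquad A(x,y)=-\frac{\partial}{\partial y}U(F(x),F(y)). \tag{8}$$
Let $\hat\Phi_n$ be the empirical characteristic function of the $Y_i$. Our estimator is
$$\hat f_n(x)=\frac1{2\pi}\int_{-M}^M\Phi_{A(x,\cdot)}(-\omega)\,\frac{\hat\Phi_n(\omega)}{\Phi_\psi(\omega)}\,d\omega. \tag{9}$$
It is linear, and it depends on neither $\beta$ nor $R$.

**Theorem 2.** *Suppose that the errors are normal and $n\geqslant n_0(\sigma)$. Then the estimator (9) is causal, and for every density $f$,*
$$\Big(E\sup_{x\in\mathbb R}|\hat f_n(x)-E\hat f_n(x)|^2\Big)^{1/2}\leqslant Mn^{-1/4}. \tag{10}$$
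*Further, for $0<\beta\leqslant2$,*
$$\sup_{f\in\mathcal F}\Big(E\sup_{x\in I}|\hat f_n(x)-f(x)|^2\Big)^{1/2}\leqslant C(\log n)^{-3\beta/8}(\log\log n)^{5\beta/4}. \tag{11}$$

*Proof.* Integrating (3) in $s$, and using the normal tails of $\kappa$, we get
$$|\partial_tU(s,t)+\kappa(s-t)|\leqslant M^{-2}+\kappa(t)\leqslant2M^{-2},\qquad s,t\in[1/4,3/4]. \tag{12}$$
The substitution $t=F(y)$ then shows that $\|A(x,\cdot)\|_1\leqslant2$.

The function $A(x,\cdot)$ is $F'$ times a polynomial in $F$ of degree at most $M-1$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-M,M]$. Fourier inversion therefore gives $E\hat f_n=Af$. On $[-M,M]$ we have $1/\Phi_\psi\leqslant n^{1/4}$ and $E|\hat\Phi_n-E\hat\Phi_n|^2\leqslant1/n$, so (10) follows from Minkowski's inequality.

Next, let $f$ be a continuous density with $\mathcal N(f)<\infty$. It is piecewise monotone and vanishes at infinity. Integration by parts gives $Af(x)=\int U(F(x),F(y))\,df(y)$, and hence
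$$(Af)'(x)=F'(x)\int P(F(x),F(y))\,df(y). \tag{13}$$
The kernel in (13) is totally positive, so every alternating sign pattern of $(Af)'$ also occurs among the increments of $f$. This proves $\mathcal N(Af)\leqslant\mathcal N(f)$.

Finally, by (12),
$$Af(x)=\int_{1/4}^{3/4}\kappa(F(x)-t)\,f(F^{-1}(t))\,dt+O(M^{-2}\|f\|_\infty). \tag{14}$$
For $f\in\mathcal F$, the function $f\circ F^{-1}$ has uniformly bounded Hölder norm on a fixed neighbourhood of $F(I)$. The density $\kappa$ is symmetric, with normal tails at scale $h$. Hence the bias on $I$ is $O(h^\beta)$. Together with (10), this proves (11). ∎

### 4.2. Confidence bounds and scale space

By (10) and Chebyshev's inequality, the band $\hat f_n\pm\alpha^{-1/2}Mn^{-1/4}$ contains $Af$ on all of $\mathbb R$ with probability at least $1-\alpha$. In the spirit of [7], let $\hat{\mathcal N}$ be the smallest number of modes of a function in this band. Causality gives
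$$\Pr\big(\hat{\mathcal N}\leqslant\mathcal N(f)\big)\geqslant1-\alpha$$
for every continuous density $f$ and every $n\geqslant n_0(\sigma)$. Neither a smoothness bound nor domination of the bias by the variance is needed. If $f$ is also bounded, then $Af\to f$ pointwise by (14). In that case $\Pr(\hat{\mathcal N}\geqslant k)\to1$ for every integer $k\leqslant\mathcal N(f)$.

We also obtain a scale space. By (7), $\hat f_n'/F'$ is a linear combination of the $3m+1$ functions $\varphi_\ell(mF-k)$, so $\hat f_n$ has finitely many modes. The numbers of modes of $\varphi_{b^2}*\hat f_n$ and of its expectation are non-increasing in $b>0$. For continuous $f$, the latter never exceeds $\mathcal N(f)$.

### 4.3. A lower bound for all linear estimators

Without the causality requirement, kernel estimators attain the minimax rate $(\log n)^{-\beta/2}$ [8]. We now show that preserving a single mode already rules this out.

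The first part of the proof is an analogue, without translation invariance, of Ibragimov's theorem [10] that convolution kernels preserving unimodality are log-concave. The second part is a logarithmic integral argument of classical type [13].

**Theorem 3.** *Suppose that the errors are normal and $0<\beta\leqslant2$. There are $c>0$ and $n_1$, depending only on $\beta,R,\sigma$, with the following property. If $n\geqslant n_1$ and $\hat f_n$ is a linear estimator whose expectation is unimodal on $I$ for every continuous unimodal density, then*
$$\delta:=\sup_{f\in\mathcal F}\sup_{x\in I}\big(E|\hat f_n(x)-f(x)|^2\big)^{1/2}\geqslant c\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)^{\beta}.$$

*Proof.* Put $T=(\log n)^{1/2}$ and $h=\varepsilon(\log T)/T$, and suppose that $\delta\leqslant c_0h^\beta$. We derive a contradiction for small constants $c_0,\varepsilon$ and large $n$. The constants $c,C$ below do not depend on $\varepsilon$.

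*Step 1: consequences of the risk bound.* Fix a smooth, compactly supported density $f_0$ with $\|f_0\|_{(\beta)}\leqslant R/2$. The risk bound at $f_0$ gives $\int L(x,v)^2(f_0*\psi)(v)\,dv\leqslant Cn$ for $x\in I$. Also, $(f_0*\psi)(v)\geqslant\psi(|v|+C)$. By (1) and the Cauchy–Schwarz inequality, $A(x,\cdot)$ is entire with
$$|A(x,z)|\leqslant C\sqrt n\,e^{C|z|^2},\qquad x\in I,\quad z\in\mathbb C. \tag{15}$$

If $g\geqslant0$, $\int g\leqslant1$ and $\|g\|_{(\beta)}\leqslant R/2$, then $(1-\int g)f_0+g\in\mathcal F$. Hence $|Ag-g|\leqslant2\delta$ on $I$. By homogeneity, $|Ag-g|\leqslant C\delta(\|g\|_{(\beta)}+\|g\|_1)$ on $I$ for every $g$ of constant sign.

Let $\rho$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\rho_y=\rho((\cdot-y)/h)$. If $c_0$ is small, we obtain
$$|A(\rho_y-\rho_{y'})-(\rho_y-\rho_{y'})|\leqslant\frac{1+|y-y'|}{100}\qquad\text{on }I. \tag{16}$$

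Set $a=-1/2$, $b=1/2$ and
$$D(y)=A(\rho_y-\rho_b)(h)-A(\rho_y-\rho_b)(0).$$
Then $D(b)=0$. By (16), $D(0)\geqslant1/2$ and $|D(y)|\leqslant2+|y|$ for real $y$. Further,
$$D'(y)=-\int_0^1\big(A(h,y+hs)-A(0,y+hs)\big)\rho'(s)\,ds.$$
Thus $D$ is entire, and (15) gives $|D(z)|\leqslant e^{CT^2}$ for $|z|\leqslant T$.

*Step 2: exponential decay.* Let $h\leqslant y\leqslant b-h$. The functions $\rho_y-\rho_b$ and $\rho_a+\rho_y-2\rho_{y+h}$ are positive multiples of unimodal densities, and each increases by one between $y$ and $y+h$. By (16), their images under $A$ also increase between these two points. The images are unimodal on $I$, so they cannot decrease between $0$ and $h$. This means that
$$D(y)\geqslant0,\qquad D(y+h)-D(a)\leqslant\tfrac12\big(D(y)-D(a)\big). \tag{17}$$

Next, let $a+h\leqslant y\leqslant-h$. The functions $\rho_a-\rho_y$ and $2\rho_{y-h}-\rho_y-\rho_b$ are again non-negative and unimodal, and each decreases by one between $y$ and $y+h$. Their images cannot increase between $0$ and $h$, so
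$$D(y)\geqslant D(a),\qquad D(y-h)\leqslant\tfrac12D(y). \tag{18}$$

Iteration gives $D(y)-D(a)\leqslant C2^{-y/h}$ on $[0,b]$, and $D(y)\leqslant C2^{-|y|/h}$ on $[a,0]$. Taking $y=b$ and $y=a$, we find $|D(a)|\leqslant C2^{-1/(2h)}$. With the lower bounds in (17) and (18), this yields
$$|D(y)|\leqslant C2^{-|y|/h},\qquad|y|\leqslant1/4. \tag{19}$$

*Step 3: the contradiction.* Let $H$ be the Poisson integral of $|y|1_{\{|y|\leqslant1/4\}}$ in the upper half-plane, so that $0\leqslant H\leqslant1/4$. On the upper half-disc of radius $T$, consider the subharmonic function
$$\log|D(z)|+\frac{\log2}{h}H(z)-\log(CT).$$
By (19) and the bound $|D(y)|\leqslant 2+|y|$, its boundary values on the diameter are non-positive, except possibly at $\pm1/4$. On the arc it is at most $CT^2$. The harmonic measure of the arc at $z$ is
$$\frac2\pi\arg\frac{T+z}{T-z}\leqslant\frac{2|z|}T.$$
By the maximum principle, the function is at most $CT|z|$.

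For $|z|=T^{-1/2}$ in the upper half-plane,
$$H(z)\geqslant\frac{\operatorname{Im}z}{\pi}\int_{T^{-1/2}}^{1/4}\frac{dy}{4y}\geqslant c\,(\operatorname{Im}z)\log T.$$
Since $|D(\bar z)|=|D(z)|$, averaging over the circle $|z|=T^{-1/2}$ gives
$$-\log2\leqslant\log|D(0)|\leqslant\log(CT)+(C-c/\varepsilon)\sqrt T.$$
This is impossible if $\varepsilon$ is small and $n$ is large. ∎

## 5. Inverse regression: the backward heat equation

We now turn to example 1 of [4]. Let $\phi_j(x)=\sqrt2\sin(j\pi x)$ and $\lambda_j=e^{-j^2\pi^2T_0}$, where $T_0>0$. We observe
$$Y_k=\sum_{j\geqslant1}\lambda_j\langle\theta,\phi_j\rangle\phi_j(z_k)+\epsilon_k,\qquad z_k=\frac{k-1/2}n,\qquad k=1,\dots,n,$$
with independent centred errors of variance $\sigma^2$. The spectral cut-off estimator is
$$\hat\theta_n=\sum_{j\leqslant M}\lambda_j^{-1}\hat b_j\phi_j,\qquad\hat b_j=\frac1n\sum_k\phi_j(z_k)Y_k.$$
Truncating a Fourier series can create modes, and we correct this by a further linear smoothing. Take $M=\lfloor(\log n/(4\pi^2T_0))^{1/2}\rfloor$, and define $A$ on $[0,1]^2$ by (8), now with $F(y)=1/2-\cos(\pi y)/4$.

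**Theorem 4.** *Let $n\geqslant n_0(T_0)$, and let $\theta$ be continuous with $\theta(0)=\theta(1)=0$. Then $\mathcal N(A\theta)\leqslant\mathcal N(\theta)$, and*
$$\big(E\|A\hat\theta_n-A\theta\|_\infty^2\big)^{1/2}\leqslant C(\sigma+\|\theta\|_2)Mn^{-1/4}.$$
*For $0<\beta\leqslant2$ and a compact interval $J\subset(0,1)$,*
$$\sup_{x\in J}|A\theta(x)-\theta(x)|\leqslant C\|\theta\|_{(\beta)}(\log n)^{-3\beta/8}(\log\log n)^{5\beta/4}.$$
*The constants depend only on $T_0$ and, in the last bound, on $\beta$ and $J$.*

*Proof.* Because of the boundary conditions, (13) holds for $\theta$ whenever $\mathcal N(\theta)<\infty$. Formula (14) holds as well. The first and last assertions follow as in theorem 2.

The function $A(x,\cdot)$ is $\sin(\pi y)$ times a polynomial in $\cos(\pi y)$ of degree at most $M-1$. It therefore lies in the span of $\phi_1,\dots,\phi_M$, and
$$A\hat\theta_n(x)-A\theta(x)=\sum_{j\leqslant M}\frac{\langle A(x,\cdot),\phi_j\rangle}{\lambda_j}\big(\hat b_j-\lambda_j\langle\theta,\phi_j\rangle\big).$$
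Here $|\langle A(x,\cdot),\phi_j\rangle|\leqslant2\sqrt2$ and $\lambda_j^{-1}\leqslant n^{1/4}$. The functions $\phi_1,\dots,\phi_{n-1}$ are orthonormal on the design. Hence $\hat b_j$ has variance $\sigma^2/n$ and bias at most $2\|\theta\|_2\sum_{i\geqslant n}\lambda_i\leqslant C\|\theta\|_2n^{-1/2}$. Minkowski's inequality completes the proof. ∎

In this model the statement on modes concerns $A\theta$, which differs from the expectation of $A\hat\theta_n$ by an exponentially small discretization error.

## 6. Discussion

For normal errors, the causal scale space of [4] cannot be obtained from any kernel estimator that removes blur. It can be obtained from a linear estimator, with a bandwidth of smaller order than the Bernstein construction provides. By (3), the kernel $P$ is within $M^{-2}$ of a convolution kernel, so a very small departure from translation invariance on the transformed scale is enough.

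Our bounds leave a gap. Up to powers of $\log\log n$, the best rate of a causal linear estimator over $\mathcal F$ lies between $(\log n)^{-\beta/2}$ and $(\log n)^{-3\beta/8}$. The exponent $3/8$ comes from the cubic decay in lemma 2, and we do not know whether it can be improved. The lower bound uses only unimodal densities, so a sharper one might come from sign changes of higher order.

The results are asymptotic, and the constants in section 3 are too large for the estimator to be proposed for practical sample sizes. Theorem 3 concerns linear estimators only, and places no restriction on nonlinear tests for the number of modes.
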